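# Quantum algorithms for nonlinear optimal control: horizon-uniform continuation of regular extremals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give quantum algorithms for finite-horizon optimal control with polynomial drift, polynomial state costs and a quadratic control cost. The coefficient tensors of the state–costate equations are block-encoded. We assume that the optimal trajectory is joined to the equilibrium by a path of extremals of relative length $L$, along which the linearized boundary-value problem has inverse norm at most $\kappa$. The nonlinearity need not be weak, and the plant need not be stable. For fixed degree and control dimension, and with bounded normalizations and $H^1$ trajectory norms, we estimate the optimal cost to error $\varepsilon$ with $\widetilde O(\kappa^3L+1/\varepsilon)$ queries. The optimal control at a selected time takes $\widetilde O(\kappa^3L+\kappa/\varepsilon)$ queries. Beyond these parameters, the state dimension and horizon enter only polylogarithmically, in the gate count. Both query bounds are optimal up to logarithms over time-dependent instances with polylogarithmic $L$. We verify the path assumption, uniformly in the horizon, for stabilizable and detectable linear plants with convex polynomial costs. We also verify it for nonlinear plants with nonnegative costs whose value function is smooth, with bounded Hessian and exponentially stable linearized closed loop, along the path. The main tool is a near-optimal quantum continuation method for polynomial systems.

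## 1 Introduction

In an optimal control problem, one selects the inputs of a dynamical system to minimize a cost accumulated over time. Linear–quadratic regulation (LQR) is the case in which the optimality conditions are linear. Much of its importance comes from its use as a local model for nonlinear problems.

Quantum algorithms for large LQR problems have advanced quickly. Huang, Álvarez Yuste, Guseynov, Liu and González-Conde [1] assemble the state–costate equations into one linear system and bound its condition number independently of the horizon $T$. Under stability assumptions, they estimate the optimal cost and control in time polylogarithmic in $T$ and in the state dimension $n$. They suggest that this may help with more general control problems. Wang et al. [2] block-encode Riccati solutions and prove query lower bounds and BQP-hardness. An earlier Riccati algorithm is due to Krovi [3].

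The classical passage from LQR to nonlinear control is by repeated linearization. With amplitude-encoded iterates, the direct implementation consumes several copies of each iterate to form the next, so its cost is exponential in the number of steps [4, 5]. Hybrid schemes [6] keep a classical iterate and give up polylogarithmic dependence on $n$. Carleman linearization [7] and its shifted variant [8] require a dominant linear part or a short time interval. Bravyi et al. [9] treat strong nonlinearities in the presence of dissipation and noise. The methods in [7–9] address initial-value problems, whereas the optimality equations have growing modes and conditions at both endpoints.

In this work, we solve the nonlinear optimality equations directly, assuming that the optimal solution lies on a well-conditioned branch issuing from the equilibrium. The complexity is the sum of a preparation term, cubic in the condition number, and a readout term proportional to $1/\varepsilon$. For the optimal cost, the readout term has no condition-number factor. In [1, 2], conditioning factors multiply $1/\varepsilon$ even for linear systems. We also prove that the cubic term is necessary in the worst case. To our knowledge, these are the first algorithms for strongly nonlinear optimal control with polylogarithmic dependence on both $n$ and $T$.

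Section 2 explains the ideas. Sections 3 and 4 state the assumptions and theorems. Section 5 describes the algorithm and a benchmark, and Section 6 concludes. The appendices contain the proofs.

## 2 Overview of results and key ideas

**Informal complexity bounds.** Move the initial state from zero to its prescribed value, and follow the solution of the optimality equations. Suppose that this path ends at an optimal trajectory and has relative length $L$, and that the linearized equations have inverse norm at most $\kappa$ along it. With the other parameters bounded, the query counts are

$$
\text{optimal cost: }\ \widetilde O(\kappa^3L+\varepsilon^{-1}),\qquad
\text{optimal control: }\ \widetilde O(\kappa^3L+\kappa\varepsilon^{-1}).
$$

**A local spectral gap.** We encode the whole trajectory in a unit vector $\psi$ satisfying a homogeneous equation $\Gamma\psi^{\otimes q}=0$. For every $N\ge q$, the state $\psi^{\otimes N}$ is an exact null vector of the linear operator $\Gamma\otimes I$. This operator need not have a useful global gap, since every other root also gives a null vector. It does have a gap on symmetric states in which only a few of the $N$ factors differ from $\psi$.

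We show that a spectral filter started in this sector stays there, up to exponentially small error, once $N$ exceeds $\kappa^2$ by logarithmic factors. This gives a reflection about the unknown state $\psi^{\otimes N}$ that is valid near that state. Such reflections carry all $N$ copies along the path without consuming them.

**Readout from stationarity.** Averaging an observable over $N$ copies reduces its fluctuations to order $N^{-1/2}$. The optimal cost is a stationary value of the action, so its fluctuations are only of order $N^{-1}$. This extra concentration removes $\kappa$ from the readout cost.

**Origins of the ingredients.** Lloyd et al. [10] proposed using many copies for nonlinear initial-value problems. Counting the factors outside a condensate is a standard method in mean-field theory [11]. Our projective condition number is of Shub–Smale type [12]. Moving between nearby states by reflections appears in [13], and shifting and amplifying an observable appears in [14]. Corollary 1 adapts the Riccati decoupling of [1].

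## 3 Problem formulation and assumptions

We minimize

$$
J[u]=\int_0^T\Big(\ell(t,x)+\tfrac12\|u\|^2\Big)dt+g(x(T)),\qquad
\dot x=f(t,x)+B(t)u,\quad x(0)=x^0, \tag{1}
$$

where $x\in\mathbb R^n$ and $u\in\mathbb R^d$. Fix $q\ge2$. As polynomials in $x$, the drift $f$ has degree at most $q$, and $\ell,g$ have degree at most $q+1$. The functions $f,\ell,g,\nabla\ell,\nabla g$ vanish at $x=0$. Implied constants may depend on $q$.

**Problem 1 (Optimal-cost estimation).** Estimate the optimal value $J^*$ to additive error $\varepsilon$, with failure probability at most $\delta$.

**Problem 2 (Optimal-control estimation).** Given $t\in[0,T]$, estimate $u^*(t)$ to Euclidean error $\varepsilon$, with failure probability at most $\delta$.

**Boundary-value formulation.** Put $y=(x,\lambda)$, $\mathbb J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$ and $\mathcal H=\ell+\lambda^\top f-\frac12\|B^\top\lambda\|^2$. Write

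$$
F(t,y):=\mathbb J\nabla_y\mathcal H=\sum_{j=1}^qF_j(t)y^{\otimes j},\qquad
\nabla g(x)=\sum_{j=1}^qG_jx^{\otimes j}.
$$

Pontryagin's conditions are $u=-B^\top\lambda$ and

$$
\dot y=F(t,y),\qquad x(0)=x^0,\qquad \lambda(T)=\nabla g(x(T)). \tag{2}
$$

A solution of (2) is called an extremal.

**Assumption 1 (Input access).** We have block-encodings of $F_j(t)$ and $G_j$ with normalization $\alpha_j$, and of $B(t)$ with normalization $\alpha_B$. Time may be queried in superposition, and $F_j$ is $\omega\alpha_j$-Lipschitz in $t$. We also have the norms of, and a state-preparation oracle for, a path of initial states $x^0_\theta$, $0\le\theta\le1$, from $0$ to $x^0$. All oracles can be controlled and inverted.

For the ray $x^0_\theta=\theta x^0$, an oracle for $x^0$ suffices. If each variable occurs in at most $s$ monomials of $\mathcal H$ and $g$, with bounded coefficients, then sparse access gives $\alpha_j=O(s)$ [15].

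**Regularity assumption.** On $H^1([0,T];\mathbb R^{2n})$, define a norm and a residual map by

$$
\|y\|_*^2=\|y(T)\|^2+\int_0^T\big(\|y\|^2+\|\dot y\|^2\big)dt,
$$

$$
\mathcal R_\theta(y)=\big(\dot y-F(t,y),\ x(0)-x^0_\theta,\ \lambda(T)-\nabla g(x(T))\big)\in L^2\oplus\mathbb R^n\oplus\mathbb R^n .
$$

**Assumption 2 (Regular branch).** There are solutions $y_\theta$ of $\mathcal R_\theta(y_\theta)=0$ such that $y_0=0$ and $y_1$ yields an optimal control $u^*$. For known $\rho>0$ and $\kappa,L\ge1$, and all $\theta,\theta'\in[0,1]$ and $v\in H^1$,

$$
\|y_\theta\|_*\le\rho,\qquad
\|y_\theta-y_{\theta'}\|_*\le L\rho|\theta-\theta'|,\qquad
\|v\|_*\le\kappa\|D\mathcal R_\theta(y_\theta)v\| .
$$

Some assumption connecting the optimum to a known solution is needed. Take $\dot x=u$, $T=1$, $x^0=0$, $\ell=0$ and $g=\sum_i(x_i^4-2\beta_ix_i^3)$ with $\beta_i\in\{0,1\}$. Then $J^*=0$ if all $\beta_i$ vanish, and $J^*\le-1/2$ otherwise. Deciding between these cases is unstructured search, which needs $\Omega(\sqrt n)$ queries [18].

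## 4 Main results

Set

$$
\alpha=1+\sum_{j=1}^q\alpha_j\rho^{j-1},\qquad \mu=\alpha\kappa .
$$

The notation $\widetilde O$ hides polylogarithmic factors in the displayed parameters and $1/\delta$. It hides no dependence on $n$ or $T$.

**Quantum estimation.**

**Theorem 1 (Optimal-cost estimation).** Under Assumptions 1 and 2, Problem 1 can be solved with
$$\widetilde O\big(\mu^3L+\alpha\rho^2/\varepsilon\big)$$
queries.

**Theorem 2 (Optimal-control estimation).** Under Assumptions 1 and 2, Problem 2 can be solved with
$$\widetilde O\big(d\mu^3L+d^{3/2}\mu\alpha_B\rho/\varepsilon\big)$$
queries.

In each case, the number of additional gates is at most the query bound times $\widetilde O(\mu^4)\operatorname{polylog}(n,2+T,2+\omega)$.

**Theorem 3 (Lower bounds).** Let $\kappa_0\ge4$ be a power of two, let $0<\varepsilon\le1/10$, and let $\delta=1/3$. There is a class of instances satisfying Assumptions 1 and 2 with $q=2$ and $d=1$, in which $\kappa/\kappa_0,T,\rho,\alpha,\alpha_B,\omega,L$ are at most polylogarithmic in $\kappa_0$. On this class, Problem 1 requires $\Omega(\kappa_0^3+1/\varepsilon)$ queries and Problem 2 requires $\Omega(\kappa_0^3+\kappa_0/\varepsilon)$ queries.

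These instances use time-dependent coefficients and a piecewise linear path of initial states.

**Continuation.** Theorems 1 and 2 follow from a result about general polynomial systems.

**Theorem 4 (Quantum continuation).** Let $\mu,L\ge1$ and $0<\varepsilon,\delta<1$. Let $\mathcal X,\mathcal Y$ be finite-dimensional complex Hilbert spaces. For $\theta\in[0,1]$, let $\Gamma_\theta:\mathcal X^{\otimes q}\to\mathcal Y$ be block-encoded with normalization one, and put $p_\theta(w)=\Gamma_\theta w^{\otimes q}$. Suppose that $\psi_\theta$ is an $L$-Lipschitz path of unit vectors, that $\psi_0$ is known, and that

$$
p_\theta(\psi_\theta)=0,\qquad
\|Dp_\theta(\psi_\theta)\phi\|\ge\|\phi\|/\mu\quad\text{for all }\phi\perp\psi_\theta .
$$

1. The state $\psi_1$ can be prepared to error $\varepsilon$ with $\widetilde O(\mu^3L)\operatorname{polylog}(2/\varepsilon)$ queries.
2. Let $O$ be a Hermitian operator on $\mathcal X^{\otimes q}$, block-encoded with normalization one. Let $\pi_1$ project onto the tensors with exactly one factor orthogonal to $\psi_1$. Given $\sigma\ge\|\pi_1O\psi_1^{\otimes q}\|$, one can estimate $\langle\psi_1^{\otimes q},O\psi_1^{\otimes q}\rangle$ to error $\varepsilon$, with failure probability $\delta$, using $\widetilde O(\mu^3L+(1+\sigma\mu)/\varepsilon)$ queries.

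Both statements remain true if $\|p_\theta(\psi_\theta)\|\le(\varepsilon\delta/(2\mu L))^{C}$ for a sufficiently large constant $C$. Conversely, for $\mu,L$ above a constant, $\Omega(\mu^3L)$ queries are necessary in the worst case, even for $q=\dim\mathcal X=2$ and small constant $\varepsilon$.

**Horizon-uniform regularity.** In the following corollaries, the data are time-independent and $x^0_\theta=\theta x^0$. The first uses nonlinear counterparts of the three stability constants of [1].

**Corollary 1 (Smooth value function).** Let $\ell,g\ge0$. Suppose that the value function $V$ is a $C^3$ solution of $\partial_tV+\mathcal H(x,\nabla V)=0$ on a relatively open subset of $[0,T]\times\mathbb R^n$ containing the trajectories of $\dot x=f-BB^\top\nabla V$ from all $\theta x^0$. Along these trajectories, put $P=\nabla^2V$ and let $\Phi$ be the propagator of $Df-BB^\top P$. Suppose that

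$$
\|P(t)\|\le M_P,\qquad \|\Phi(t,s)\|\le M_ce^{-\alpha_c(t-s)}\quad(s\le t),
$$

with $\alpha_c>0$. Then Assumption 2 holds with $\rho,\kappa,L$ polynomial in $M_P,M_c,\alpha_c^{-1},\|x^0\|$ and the $\alpha_j$, with no further dependence on $n$ or $T$.

**Corollary 2 (Convex costs).** Let $f(x)=Ax$, let $g$ be convex, and let $\nabla^2\ell\succeq C^\top C$ everywhere. Suppose that there are matrices $K_1,K_2$ of norm at most $M_0$ such that

$$
\|e^{t(A+BK_1)}\|,\ \|e^{t(A+K_2C)}\|\le M_0e^{-t/M_0}\qquad(t\ge0).
$$

Then, for every $x^0$, Assumption 2 holds with $\rho,\kappa,L$ polynomial in $M_0,\|x^0\|$ and the $\alpha_j$, with no further dependence on $n$ or $T$.

**Corollary 3 (Allen–Cahn lattice).** For the benchmark of Section 5.2 and every $x^0$, Assumption 2 holds with $\rho,\kappa,L$ polynomial in $s,k_0,c_0,\|x^0\|$, with no further dependence on $n$ or $T$.

## 5 Algorithm and proof overview

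### 5.1 Continuation of the trajectory

We represent a trajectory by $z=(y(0),\dot y+y)$. This is an isometry for $\|\cdot\|_*$. In these coordinates, pointwise products and endpoint values are bounded tensor operations, with norms independent of $T$ and of the time mesh. A very fine mesh therefore costs only logarithmically many qubits. Adjoining a unit vector $e$ makes the equations homogeneous in $\psi_\theta\propto e+z_\theta/\rho$.

**Algorithm 1.**

1. Construct the block-encodings $\Gamma_\theta$ of the residual maps (Appendix C.1).
2. Prepare $e^{\otimes N}=\psi_0^{\otimes N}$, with $N=\widetilde O(\mu^2)$.
3. Increase $\theta$ to one in $\lceil2L\sqrt N\rceil$ equal steps. At each step, use filtered reflections to move to the next state $\psi_\theta^{\otimes N}$ (Appendix B.3).
4. Estimate the action or the required costate components (Appendices B.4 and C.2).

Each reflection costs $\widetilde O(\mu\sqrt N)=\widetilde O(\mu^2)$ queries, and step 3 uses $\widetilde O(\mu L)$ reflections. Each estimated number needs only polylogarithmically many runs of step 3. The rest of its cost lies in reflections at $\theta=1$, which is why the two costs add.

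### 5.2 Dimension-uniform bounds for a nonlinear lattice

**Benchmark (Allen–Cahn lattice).** Let $\mathcal K$ be symmetric and $s$-sparse, with $\|\mathcal K\|\le k_0$, and let $c_0\ge0$. Take

$$
\dot x=-\nabla U(x)+u,\qquad U(x)=\tfrac12x^\top\mathcal Kx+\tfrac{c_0}4\sum_ix_i^4,
$$

$$
\ell(x)=\tfrac12\|x\|^2+\tfrac{3c_0}8\sum_{i,j}|\mathcal K_{ij}|(x_i^2+x_j^2)^2,\qquad g(x)=\tfrac{k_0}2\|x\|^2 .
$$

The matrix $\mathcal K$ may be indefinite, in which case the uncontrolled equilibrium is unstable. Neither $c_0$ nor $\|x^0\|$ needs to be small. With sparse access and bounded parameters, Corollary 3 gives the optimal cost, or any one control component, in time polylogarithmic in $n$ and $T$.

## 6 Conclusion

Along a regular branch, the polylogarithmic dependence on dimension and horizon known for LQR extends to strongly nonlinear polynomial control problems. For short branches with bounded norms, we have determined the worst-case query complexity of both estimation tasks up to logarithms.

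The bounds are polynomial in $\rho$ and the tensor normalizations. They give no exponential saving for extensive states, or for terms such as $\|x\|^2x$, whose coefficient tensor has norm of order $\sqrt n$. We do not know whether the factor $L$, which is necessary for general continuation, is necessary for optimal control. We also do not know whether convexity lowers the cubic exponent.

## A Quantum algorithm primitives

We use the usual sum and product rules for block-encodings [15]. A reflection about a unit vector $\Omega$ means $I+(e^{i\varphi}-1)|\Omega\rangle\langle\Omega|$ for a chosen phase $\varphi$. Let $X$ be Hermitian and block-encoded with normalization one.

- **Hamiltonian simulation [15].** The unitary $e^{-itX}$ can be implemented to error $\eta$ with $O(t+\log(1/\eta))$ queries.
- **Uniform amplification [15].** For $b>0$, one can block-encode a Hermitian contraction $a(X)$ with $|a(x)-x/(2b)|\le\eta$ for $|x|\le\min\{b,1\}$. This takes $O((1+1/b)\log(2+1/(b\eta)))$ queries.
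- **Fixed-point amplification [16].** If $|\langle\Omega,\Omega'\rangle|^2\ge3/4$, then $O(\log(1/\eta))$ reflections about $\Omega$ and $\Omega'$ map $\Omega'$ to within $\eta$ of $\Omega$, up to a phase.
- **Amplitude estimation [17].** One copy of $\Omega'$ and $O(1/\eta)$ controlled reflections about $\Omega$ and $\Omega'$ estimate $|\langle\Omega,\Omega'\rangle|$ to error $\eta$, with probability at least $3/4$.

In the last two procedures, the ideal system state stays in $\operatorname{span}\{\Omega,\Omega'\}$. By telescoping, it suffices to implement the reflections accurately on that span.

## B Proof of the continuation bounds

For a large constant $C_1$, set

$$
m=\Big\lceil C_1\log\frac{2\mu L}{\varepsilon\delta}\Big\rceil,\quad
N=\lceil(220q^2m\mu)^2\rceil,\quad K=2qm,\quad
\gamma=\frac1{3\mu\sqrt N},\quad \tau=\Big\lceil\frac{2\pi}\gamma\Big\rceil .
$$

We call an error negligible if it is $2^{-\Omega(m)}$ times a fixed polynomial in $N,L,1/\varepsilon$. For large $C_1$, all such errors below sum to less than $\varepsilon\delta/10$.

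### B.1 The local gap

Fix $\theta$, omit it from the notation, and put $\Psi=\psi^{\otimes N}$. Split each factor as $\mathbb C\psi\oplus\psi^\perp$, and call a factor in $\psi^\perp$ excited. The *level* of a tensor is its number of excited factors.

Let $\pi_j$ and $\pi_{\ge j}$ project onto tensors with exactly $j$, or at least $j$, excited factors among the first $q$. These projectors preserve the level. In a symmetric vector of level $k$, all $\binom Nk$ excitation patterns have equal weight. Hence a symmetric vector $v=\sum_kv_k$, decomposed by level, satisfies

$$
\|\pi_{\ge j}v\|^2\le\sum_k(qk/N)^j\|v_k\|^2,\qquad j=1,2. \tag{3}
$$

Let $\mathsf G:\mathrm{Sym}^N\mathcal X\to\mathcal Y\otimes\mathrm{Sym}^{N-q}\mathcal X$ be the restriction of $\Gamma\otimes I$. Since $\Gamma\psi^{\otimes q}=0$,

$$
\mathsf G=\mathsf G_1+\mathsf G_2,\qquad
\mathsf G_1=(\Gamma\otimes I)\pi_1,\qquad
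\mathsf G_2=(\Gamma\otimes I)\pi_{\ge2}.
$$

**Lemma 1 (Local gap).** If $v$ is symmetric and supported on levels $1,\dots,K$, then $\|\mathsf Gv\|\ge\gamma\|v\|$.

*Proof.* Let $v_k'$ be the part of $v_k$ in which factor $1$ is excited and factors $2,\dots,q$ are not. Counting patterns gives

$$
\|v_k'\|^2\ge\frac kN\Big(1-\frac{(q-1)(k-1)}{N-1}\Big)\|v_k\|^2\ge\frac k{2N}\|v_k\|^2 .
$$

By symmetry, $\pi_1v_k$ is the sum of the $q$ vectors obtained from $v_k'$ by moving its first factor to positions $1,\dots,q$. Thus $\mathsf G_1v_k$ is obtained from $v'_k$ by applying $Dp(\psi)$ to the first factor and deleting the next $q-1$ factors. Its norm is at least $\|v_k'\|/\mu$.

The vectors $\mathsf G_1v_k$ have $k-1$ remaining excitations, so they are mutually orthogonal. Together with (3), this gives

$$
\|\mathsf G_1v\|^2\ge\frac1{2\mu^2N}\sum_kk\|v_k\|^2,\qquad
\|\mathsf G_2v\|^2\le\frac{q^2K}{N^2}\sum_kk\|v_k\|^2 .
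$$

Since $N\ge8q^2K\mu^2$, we have $\|\mathsf G_2v\|\le\frac12\|\mathsf G_1v\|$. Hence $\|\mathsf Gv\|\ge\|v\|/(\mu\sqrt{8N})$. ∎

### B.2 The filter

Define

$$
\mathsf D=\begin{pmatrix}0&\mathsf G^\dagger\\ \mathsf G&0\end{pmatrix},\qquad
\mathsf F=\Big(\frac1\tau\sum_{j=0}^{\tau-1}e^{-ij\mathsf D}\Big)^m,
$$

and identify $\mathrm{Sym}^N\mathcal X$ with the first summand. Then $\mathsf F\Psi=\Psi$.

**Lemma 2 (Confinement).** If $v$ is symmetric and supported on levels $1,\dots,qm$, then $\|\mathsf Fv\|\le3\cdot2^{-m}\|v\|$.

*Proof.* On the second summand, define the level as one plus the number of excited factors. Write $\mathsf D=\mathsf D_1+\mathsf D_2$ according to $\mathsf G=\mathsf G_1+\mathsf G_2$. Then $\mathsf D_1$ preserves the level, and $\mathsf D_2$ changes it by less than $q$. Let $\Pi$ project onto levels at most $K$. By (3), $\|\Pi\mathsf D_2\Pi\|\le qK/N$.

Put $\mathsf D'=\mathsf D_1+\Pi\mathsf D_2\Pi$. Iterate Duhamel's formula $m$ times about $\mathsf D_1$. The remainder for $e^{-it\mathsf D}v$ is

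$$
(-i)^m\!\!\int_{0\le s_1\le\dots\le s_m\le t}\!\!
e^{-i(t-s_m)\mathsf D}\,\mathsf D_2e^{-i(s_m-s_{m-1})\mathsf D_1}\cdots\mathsf D_2e^{-is_1\mathsf D_1}v\,ds .
$$

Up to $m$ applications of $\mathsf D_2$ cannot raise $v$ above level $K$. Each explicit factor $\mathsf D_2$ may therefore be replaced by $\Pi\mathsf D_2\Pi$, both here and in the lower-order terms. Those terms agree with the corresponding terms for $\mathsf D'$. Bounding the two remainders gives

$$
\|(e^{-it\mathsf D}-e^{-it\mathsf D'})v\|
\le\frac{2(tqK/N)^m}{m!}\|v\|
\le2\Big(\frac{2eq^2t}N\Big)^m\|v\|.
$$

For $t\le m\tau\le20m\mu\sqrt N$, this is at most $2\cdot2^{-m}\|v\|$. Since $\mathsf F$ is an average of such evolutions, the same bound holds when $\mathsf D$ is replaced by $\mathsf D'$ in $\mathsf Fv$.

The map $\mathsf G$ never raises the level. Hence $\mathsf D'^2=\Pi\mathsf G^\dagger\mathsf G\Pi$ on levels at most $K$ of the first summand. By Lemma 1, the spectral measure of $v$ for $\mathsf D'$ lies in $\gamma\le|x|\le1$. On this set,

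$$
\Big|\frac1\tau\sum_{j<\tau}e^{-ijx}\Big|\le\frac\pi{\tau|x|}\le\frac12 .
$$

The filter for $\mathsf D'$ thus reduces the norm of $v$ by a factor $2^{-m}$. ∎

The symmetrizer is the product over $j\le N$ of the averages $\frac1j\sum_{i\le j}(i\ j)$ of transpositions. It has a block-encoding with normalization one, using $O(N^2)$ controlled register swaps. Hamiltonian simulation then gives a block-encoding $U$ of the symmetrizer followed by $\mathsf F$. It has normalization one and uses $\widetilde O(m\tau)=\widetilde O(\mu^2)$ queries.

Let $\Pi_0$ project the ancillas of $U$ onto zero. Since $U$ fixes $|0\rangle\Psi$, Lemma 2 shows that $U^\dagger(I+(e^{i\varphi}-1)\Pi_0)U$ implements the reflection about $\Psi$ on any unit vector $v\in\mathcal X^{\otimes N}$ with error at most

$$
6\cdot2^{-m}+2\|v_{>qm}\|. \tag{4}
$$

Here $v_{>qm}$ is the part of $v$ above level $qm$.

An error $\eta$ in the encoded block changes (4) by $O(\sqrt\eta)$. This covers simulation errors, and it also covers approximate zeros. Indeed, $\Gamma(I-(|\psi\rangle\langle\psi|)^{\otimes q})$ is a contraction with an exact zero at $\psi$ and the same derivative on $\psi^\perp$. Its filter differs from that of $\Gamma$ by at most $m\tau\|p(\psi)\|$.

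### B.3 Following the path

Consecutive points $\psi',\psi$ in Algorithm 1 satisfy $\|\psi-\psi'\|\le1/(2\sqrt N)$. Relative to $\psi$, the level of $\Psi'=\psi'^{\otimes N}$ is binomial with mean $\bar k\le1/4$. Thus $|\langle\Psi,\Psi'\rangle|^2\ge3/4$.

If $\bar k>0$, the unit vector in their span orthogonal to $\Psi$ has this binomial law conditioned on being positive. Its squared norm above level $m$ is at most

$$
\frac{\bar k^{m+1}}{\bar k/2}\le2\cdot4^{-m}.
$$

By (4), the reflection about $\Psi$ has negligible error on the whole span. The same holds with $\psi$ and $\psi'$ exchanged. Fixed-point amplification performs each step with $O(m)$ reflections. We obtain $\psi_1^{\otimes N}$, with negligible error, using $\widetilde O(\mu^3L)$ queries. This proves part 1 of Theorem 4.

### B.4 Readout

Now let $\psi=\psi_1$ and $o=\langle\psi^{\otimes q},O\psi^{\otimes q}\rangle$. Suppose that we know $\hat o\in[-1,1]$ with $|o-\hat o|\le\Delta$. Initially, $\hat o=0$ and $\Delta=1$. We show how to halve $\Delta$.

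Let $X$ be the compression of $\frac12(O-\hat oI)\otimes I$ to the symmetric subspace, and set

$$
b=\Delta+2\sigma\sqrt{qK/N}+4qK/N .
$$

Consider a matrix element of $O-\hat oI$ between symmetric unit vectors of level at most $K$. By (3), its blocks contribute as follows:

- The block $(\pi_0,\pi_0)$ contributes at most $\Delta$.
- The blocks $(\pi_1,\pi_0)$ and $(\pi_0,\pi_1)$ each contribute at most $\sigma\sqrt{qK/N}$.
- The blocks $(\pi_{\ge2},\pi_0)$ and $(\pi_0,\pi_{\ge2})$ each contribute at most $qK/N$.
- The block $(\pi_{\ge1},\pi_{\ge1})$ contributes at most $2qK/N$.

The compression of $X$ to these levels therefore has norm at most $b/2$. As $X$ raises the level by at most $q$, we get $\|X^m\Psi\|\le(b/2)^m$. The spectral component of $\Psi$ outside $[-b,b]$ consequently has norm at most $2^{-m}$.

Uniform amplification now gives $a(X)\Psi=X\Psi/(2b)$, up to negligible error. Since $b\ge1/N$, it uses $\widetilde O(\mu^2)$ queries. Let $W$ block-encode $(I+a(X))/4$, and put $\Omega=|0\rangle\Psi$. Up to negligible error,

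$$
\langle\Omega,W\Omega\rangle=\frac14+\frac{o-\hat o}{16b}\in\Big[\frac3{16},\frac5{16}\Big].
$$

To reflect about $\Omega$, condition the phase in the construction of (4) also on the ancillas of $W$ being zero. The zero-ancilla parts of $W\Omega$ and $W^\dagger\Omega$ have level at most $q$, up to negligible error. Their overlaps with $\Omega$ are bounded away from one. This reflection is therefore accurate on both $\operatorname{span}\{\Omega,W\Omega\}$ and $\operatorname{span}\{\Omega,W^\dagger\Omega\}$. Conjugating it by $W$ gives the required reflection about $W\Omega$.

Amplitude estimation halves $\Delta$ with $O(b/\Delta)$ reflections. Their total cost is

$$
\widetilde O(\mu^2b/\Delta)=\widetilde O\big(\mu^2+(1+\sigma\mu)/\Delta\big).
$$

In each round, take the median of $O(m)$ runs, each with a fresh $\Psi$, and clip it to $[-1,1]$. Summing over $\lceil\log_2(1/\varepsilon)\rceil$ rounds proves part 2. ∎

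## C Quantum implementation and output guarantees

### C.1 Encoding the boundary-value problem

Expanding the square gives

$$
\|y(0)\|^2+\int_0^t\|\dot y+y\|^2=\|y(t)\|^2+\int_0^t\big(\|y\|^2+\|\dot y\|^2\big). \tag{5}
$$

Put $\mathcal T=\mathbb C\oplus L^2[0,T]$ and $\mathcal Z=\mathcal T\otimes\mathbb C^{2n}$. The vector $z=(y(0),\dot y+y)\in\mathcal Z$ has norm $\|y\|_*$, and

$$
y(t)=(k_t^\dagger\otimes I)z,\qquad
k_t=\big(e^{-t},\ e^{-(t-\cdot)}\mathbf 1_{[0,t]}\big),\qquad \|k_t\|\le1 .
$$

**Bounded tensors.** Define $S_j:\mathcal T^{\otimes j}\to L^2[0,T]$ by $(S_jw)(t)=\langle k_t^{\otimes j},w\rangle$. By (5), both $S_1$ and $\frac d{dt}S_1$ are contractions. Apply either one to a single factor, and then pair the other factors with $k_t$ at each time. With the product rule, this shows

$$
\|S_j\|\le1,\qquad \big\|\tfrac d{dt}S_j\big\|\le j. \tag{6}
$$

The function $y(t)^{\otimes j}$ is $(S_j\otimes I)z^{\otimes j}$, and $\dot y$ is the second component of $z$ minus $y$. Therefore

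$$
\mathcal R_\theta(y)=\sum_{j=0}^qC_jz^{\otimes j},\qquad \|C_j\|=O(\alpha\rho^{1-j}),
$$

where only $C_0$ depends on $\theta$. On $\mathbb Ce\oplus\mathcal Z$, extend each $C_j$ by zero on tensors containing $e$. For a sufficiently large constant $c$, put

$$
\Gamma_\theta=\frac1{c\alpha\rho}\sum_{j=0}^q\rho^j\,C_j\otimes\langle e|^{\otimes(q-j)} .
$$

This is a contraction, and $p_\theta(e+z/\rho)=\mathcal R_\theta(y)/(c\alpha\rho)$. At $w=e+z_\theta/\rho$, Assumption 2 gives

$$
p_\theta(w)=0,\qquad \|Dp_\theta(w)\zeta\|\ge\|\zeta\|/(c\mu)\quad(\zeta\in\mathcal Z). \tag{7}
$$

The bound holds for complex $\zeta$ because the operator is real.

**Discretization.** Restrict $L^2[0,T]$ to step functions on a uniform mesh of width $h\le1$, and call the resulting subspace $\mathcal Z_h$. In $S_j$ and $F_j$, replace each time by the right endpoint of its cell. Sampling changes an $H^1$ function by at most $h$ times the $L^2$ norm of its derivative. By (6), the restriction of $\Gamma_\theta$ thus changes by $O(h(1+\omega))$. Denote the resulting polynomial by $p_h$.

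The function $\dot y_\theta+y_\theta=F(t,y_\theta)+y_\theta$ has a derivative of $L^2$ norm $O((1+\omega)\alpha\rho)$. The orthogonal projection $w_h$ of $w$ onto $\mathcal X=\mathbb Ce\oplus\mathcal Z_h$ is therefore within $O(h\alpha(1+\omega))$ of $w$. For some $\eta=O(h\alpha(1+\omega))$, equation (7) gives

$$
\|p_h(w_h)\|\le\eta,\qquad
\|Dp_h(w_h)\zeta\|\ge\big(\tfrac1{c\mu}-\eta\big)\|\zeta\|\quad(\zeta\in\mathcal Z_h).
$$

Write a vector $\phi\perp w_h$ as $aw_h+\zeta$, with $\zeta\in\mathcal Z_h$. Then $|a|\le\|\phi\|\le\|\zeta\|$. Since $Dp_h(w_h)w_h=qp_h(w_h)$,

$$
\|Dp_h(w_h)\phi\|\ge\big(\tfrac1{c\mu}-(q+1)\eta\big)\|\phi\| .
$$

Also $1\le\|w_h\|\le\sqrt2$. The path $\psi_\theta=w_h/\|w_h\|$ is $L$-Lipschitz and starts at $e$. Take $h$ to be a small enough inverse polynomial in $\mu,L,1+\omega,1/\delta$ and the inverse accuracy. Theorem 4 then applies with condition parameter $O(\mu)$.

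**Circuits.** In the basis of normalized cell indicators, the sampled map $S_1$ is

$$
(\xi,v)\longmapsto\Big(\sqrt h\,e^{-ih}\xi+(1-e^{-h})\sum_{l\le i}e^{-(i-l)h}v_l\Big)_{i\ge1}.
$$

This is a column of norm at most one plus a combination of truncated shifts with total weight at most one. It has a block-encoding with normalization two.

To obtain $S_j$, apply this map to the first factor. Conditioned on its output index $i$, pair each other factor with the projection of $k_{ih}$. All states needed here are truncated geometric sequences with at most two exceptional entries. Their partial squared norms have closed forms, so they can be prepared bit by bit with polylogarithmically many gates.

Applying the time-controlled coefficient oracles completes the block-encoding with $O(1)$ queries. The symmetrizer contributes the factor $N^2=\widetilde O(\mu^4)$ to the gate count.

### C.2 Estimating the outputs

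Write $\langle O\rangle=\langle\psi_1^{\otimes q},O\psi_1^{\otimes q}\rangle$. We describe the observables before discretization. The estimates of Appendix C.1 show that discretization changes their expectations, and their parameters $\sigma$, by $O(\eta)$. Let $\nu=\|e+z_1/\rho\|\in[1,\sqrt2]$ and $E=(|e\rangle\langle e|)^{\otimes q}$, so that $\langle E\rangle=\nu^{-2q}$.

*Proof of Theorem 2.* Let $B_i(t)$ be the $i$th column of $B(t)$. On the first factor, take the Hermitian part $O_i$ of

$$
\alpha_B^{-1}\,|e\rangle\langle k_t\otimes(0,B_i(t))|.
$$

Then $u_i^*(t)=-\alpha_B\rho\nu^2\langle O_i\rangle$. Estimate $\langle E\rangle$ and each $\langle O_i\rangle$ to a small constant multiple of $\min\{1,\varepsilon/(\sqrt d\,\alpha_B\rho)\}$. Theorem 4 with $\sigma=1$ and a union bound give the result. ∎

*Proof of Theorem 1.* Consider the action

$$
\mathcal A(y)=\int_0^T\big(\mathcal H(t,y)-\lambda^\top\dot x\big)dt+g(x(T))-\lambda(0)^\top(x(0)-x^0).
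$$

Substituting (2) gives $\mathcal A(y_1)=J^*$. Integration by parts gives $D\mathcal A(y_1)=0$ on all of $H^1$. By Euler's identity,

$$
\mathcal H=\sum_j\frac{\langle\mathbb Jy,F_jy^{\otimes j}\rangle}{j+1},\qquad
g=\sum_j\frac{\langle x,G_jx^{\otimes j}\rangle}{j+1}.
$$

Hence $\mathcal A=\sum_{j=0}^q\langle z,W_jz^{\otimes j}\rangle$, where the real operators $W_j$ are block-encoded as in Appendix C.1 with normalization $O(\alpha\rho^{1-j})$.

Pad both sides with factors $e$, take the symmetric part, and average over permutations of the $q$ factors. This gives a block-encoded, real symmetric, permutation-invariant contraction $O$ such that

$$
\langle w^{\otimes q},Ow^{\otimes q}\rangle=\frac{\mathcal A(y)}{c\alpha\rho^2}\qquad\text{for real }w=e+z/\rho .
$$

Put $\hat J=J^*/(c\alpha\rho^2)=\langle O\rangle/\langle E\rangle$. The homogeneous form $\langle w^{\otimes q},(O-\hat JE)w^{\otimes q}\rangle$ vanishes at $e+z_1/\rho$, and so does its derivative in every real direction of $\mathcal Z$. By homogeneity, its entire real gradient vanishes there. The symmetries of $O$ now imply

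$$
\pi_1(O-\hat JE)\psi_1^{\otimes q}=0. \tag{8}
$$

First use Theorem 4 with $\sigma=1$ to find $J_0$ with $|J_0-\hat J|\le1/\mu$. This costs $\widetilde O(\mu^3L)$ queries. The observable $O'=O-J_0E$ has bounded normalization and expectation $O(1/\mu)$. By (8), it admits $\sigma=O(1/\mu)$. Moreover,

$$
\hat J=J_0+\langle O'\rangle/\langle E\rangle .
$$

Let $\varepsilon'=\min\{1,\varepsilon/(c\alpha\rho^2)\}$. It suffices to estimate $\langle O'\rangle$ to a small multiple of $\varepsilon'$, and $\langle E\rangle$ to a small multiple of $\min\{1,\mu\varepsilon'\}$. By Theorem 4, each estimate costs $\widetilde O(\mu^3L+1/\varepsilon')$ queries. ∎

## D Horizon-uniform regularity

The equation $D\mathcal R_\theta(y_\theta)(\xi,\eta)=r$ reads

$$
\begin{aligned}
\dot\xi&=A\xi-BB^\top\eta+r_1,& \xi(0)&=r_3,\\
\dot\eta&=-Q\xi-A^\top\eta+r_2,& \eta(T)&=G\xi(T)+r_4,
\end{aligned}\tag{9}
$$

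where $A=Df$, $Q=\nabla_x^2\mathcal H$ and $G=\nabla^2g$ are evaluated along $y_\theta$. Below, "bounded" means bounded by a polynomial in the parameters of the corollary being proved. We use three observations.

(a) For a linear equation with an exponentially decaying propagator, Young's inequality bounds the $L^2$ and $L^\infty$ norms of the solution in terms of its initial value and the $L^2$ norm of its forcing. The same holds for the adjoint equation solved backward.

(b) If $y_\theta$ is bounded in $L^\infty$, then $A,Q,G$ are bounded. Equations (2) and (9) then convert $L^2$ and $L^\infty$ bounds into $\|\cdot\|_*$ bounds.

(c) A differentiable branch satisfies $D\mathcal R_\theta\,\partial_\theta y_\theta=(0,x^0,0)$. Since $\|x^0\|\le\rho$, one may take $L=\kappa$.

*Proof of Corollary 1.* Along a closed-loop trajectory, $\frac d{dt}V=-\ell-\frac12\|u\|^2$, so the trajectory is optimal. Differentiating the Hamilton–Jacobi equation once shows that $y_\theta=(x,\nabla V)$ is an extremal. Differentiating it twice gives

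$$
-\dot P=A^\top P+PA-PBB^\top P+Q,\qquad P(T)=G .
$$

Since $V\ge0$ and $V(t,0)=0$, we have $y_0=0$. Furthermore,

$$
\partial_\theta y_\theta(t)=\big(\Phi(t,0)x^0,\ P(t)\Phi(t,0)x^0\big).
$$

Thus $\|y_\theta(t)\|\le(1+M_P)M_ce^{-\alpha_ct}\|x^0\|$, which bounds $\rho$ by (b).

In (9), set $\zeta=\eta-P\xi$ and $A_c=A-BB^\top P$. The Riccati equation gives

$$
\dot\zeta=-A_c^\top\zeta+r_2-Pr_1,\quad\zeta(T)=r_4,\qquad
\dot\xi=A_c\xi-BB^\top\zeta+r_1,\quad\xi(0)=r_3 .
$$

Apply (a) first to $\zeta$ and then to $\xi$. Observations (b) and (c) bound $\kappa$ and $L$. ∎

*Proof of Corollary 2.* The functional $J$ is continuous and strongly convex in $u$. Each initial state therefore has exactly one extremal, which is optimal. The feedback $u=K_1x$ has bounded cost. Since $\ell\ge\frac12\|Cx\|^2$ and $g\ge0$, the optimal $u$ and $Cx$ are bounded in $L^2$. Rewrite (2) as

$$
\dot x=(A+K_2C)x-K_2Cx+Bu,\qquad
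-\dot\lambda=(A+BK_1)^\top\lambda+K_1^\top u+\nabla\ell(x).
$$

Applying (a) to these equations in turn, followed by (b), bounds $\rho$.

For (9), put $Y=\|(\xi,\eta)\|_*$ and integrate $\frac d{dt}\langle\xi,\eta\rangle$. Since $Q\succeq C^\top C$ and $G\succeq0$,

$$
\|B^\top\eta\|_{L^2}^2+\|C\xi\|_{L^2}^2\le4\|r\|Y .
$$

Inserting $K_2$ and $K_1$ in (9) as above gives $Y\le M'(\sqrt{\|r\|Y}+\|r\|)$ for a bounded $M'$. This bounds $\kappa$.

An injective linear boundary-value problem of the form (9) is bijective, because its solvability reduces to a square finite-dimensional system. The implicit function theorem and uniqueness of extremals show that $y_\theta$ is differentiable in $\theta$. Now apply (c). ∎

*Proof of Corollary 3.* With the new control $v=\dot x$,

$$
\tfrac12\|u\|^2=\tfrac12\|v\|^2+\tfrac12\|\nabla U\|^2+\tfrac d{dt}U .
$$

Up to the constant $-U(x^0)$, the problem becomes $\dot x=v$ with costs $\ell'=\ell+\frac12\|\nabla U\|^2$ and $g'=g+U$. The function $g'$ is convex, and

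$$
\nabla^2\big(\tfrac12\|\nabla U\|^2\big)=(\nabla^2U)^2+6c_0\operatorname{diag}\big(x_i(\mathcal Kx)_i+c_0x_i^4\big).
$$

The Hessian of $(a^2+b^2)^2$ is at least $4(a^2+b^2)I$. The quartic part of $\ell$ therefore has Hessian at least

$$
3c_0\operatorname{diag}\Big(\sum_j|\mathcal K_{ij}|(x_i^2+x_j^2)\Big)\succeq6c_0\operatorname{diag}\big(|x_i(\mathcal Kx)_i|\big).
$$

Hence $\nabla^2\ell'\succeq I$. Corollary 2 applies with $A=0$, $B=C=I$ and $K_1=K_2=-I$.

The two Pontryagin systems correspond under $\lambda'=\lambda+\nabla U(x)$. In (9), this replaces $\eta$ by $\eta+\nabla^2U\,\xi$ and $r_2$ by $r_2+\nabla^2U\,r_1$. These substitutions and their inverses are bounded in the respective norms, so the estimates transfer to the original problem. ∎

## E Lower bounds

We use the adversary argument of [18] in the following form.

**Lemma 3.** For $\beta\in\{\pm1\}^M$, let $U_\beta=\sum_j|j\rangle\langle j|\otimes U_{j,\beta_j}$, where the blocks are unitary and $\|U_{j,+}-U_{j,-}\|\le\eta$. Computing $\prod_j\beta_j$ with error probability at most $1/3$ requires $\Omega(M/\eta)$ queries.

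*Proof.* Let $\phi_\beta$ be the state of the algorithm, and sum $|\langle\phi_\beta,\phi_{\beta'}\rangle|$ over the edges of the hypercube. The sum starts at $M2^{M-1}$ and must fall by a constant fraction. Let $\Pi_j$ project the query index onto $j$. One query, possibly controlled or inverted, changes the term of an edge in direction $j$ by at most

$$
\tfrac\eta2\big(\|\Pi_j\phi_\beta\|^2+\|\Pi_j\phi_{\beta'}\|^2\big).
$$

It therefore changes the sum by at most $\eta2^{M-1}$. ∎

### E.1 The cubic term in Theorem 3

Write $\kappa_0=2^k$. Take a binary tree with $M=\kappa_0^2$ leaves and heights $l=0,\dots,2k$. Put $a_l=2^{l/2}/\kappa_0$, so that there are $a_l^{-2}$ nodes at height $l$. Each node owns a constant number of state coordinates. We write each coordinate as $a_l$ times a normalized variable.

**Dynamics.** Each node has a switch $s$, constant in time, and an output $w$. All variables other than switches start at zero. Leaf $j$ computes $w=\beta_js$. An internal node whose children have outputs $w',w''$ computes, in order,

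$$
p_1=w'w'',\quad p_2=p_1^2,\quad p_3=p_1p_2,\quad p_4=\tfrac12(3p_1-p_3),\quad w=sp_4 .
$$

Heights are processed successively, and the nodes at one height work in parallel.

We realize these operations with bounded Lipschitz pulses $\chi(t)$. A product takes two phases. First, $\dot x_{\rm out}=\chi(t)x'x''$ acts for unit time, with $\int\chi=1$. Then $\dot x_{\rm out}=\chi(t)x_{\rm out}$ acts for time $O(k)$, multiplying by the factor in $[1,2/a_l]$ that restores the scale $a_l$. The linear operation defining $p_4$ needs only a first phase. A leaf uses $\dot x_w=\chi(t)\beta_jx_s/\kappa_0$, followed by amplification by $\kappa_0$. The total time is $O(k^2)$.

Append a final unit time interval and a coordinate $x_c$ with $x_c(0)=0$ and

$$
\dot x_c=\sqrt3\,(t-T+1)_+\,u. \tag{10}
$$

Reaching $x_c(T)$ costs $\frac12x_c(T)^2$. Take $\ell=0$ and $g=\frac12(x_c-w-s)^2$, where $w,s$ belong to the root. The unique optimum has

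$$
J^*=(w+s)^2/4,\qquad u^*(T)=\sqrt3\,(w+s)/2 .
$$

**The path.** As $\theta$ increases, raise the switches linearly from $0$ to $1$, one height at a time, starting at the leaves. The output of each node is then its switch times the product of the signs below it. At $\theta=1$, either $J^*$ or $u^*(T)$ reveals $\prod_j\beta_j$.

All normalized variables are bounded and $O(k)$-Lipschitz in $\theta$. Each height contributes $O(1)$ to $\|x\|^2$.

**Conditioning.** For every $\theta$ and every internal node, either $s=0$ or $p_1=\pm1$. Hence

$$
\partial w/\partial p_1=\tfrac32s(1-p_1^2)=0 .
$$

A child's output is used only in forming $p_1$. An infinitesimal perturbation at a node, applied at any time, thus affects only that node and the auxiliary variables of its parent. It is amplified once by at most $2/a_l$, and then passes through a bounded number of operations with bounded normalized derivatives.

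Let $\Phi$ be the linearized propagator of the tree, and let $\Pi$ project onto its top three heights. Each block row and column of $\Phi$ has at most three nonzero blocks. Therefore

$$
\|\Phi(t,s)\|=O(\kappa_0),\qquad \|\Pi\Phi(t,s)\|=O(1). \tag{11}
$$

The tree costate $\Phi(T,t)^\top\nabla g$ is supported on the top two heights. It is bounded and $O(k)$-Lipschitz in $\theta$. It follows that $\rho,L\le\operatorname{poly}(k)$, and that the matrix $Q$ in (9) is bounded and satisfies $Q=\Pi Q\Pi$.

Now solve (9). Forward propagation bounds the tree part of $\xi$ by $\kappa_0\operatorname{poly}(k)\|r\|$. The scalar problem for $(\xi_c,\eta_c)$ obeys the same bound. In the backward equation for the tree part of $\eta$, both $Q\xi$ and $G\xi(T)$ lie in the range of $\Pi$. By (11), they acquire no second factor $\kappa_0$. Thus $\kappa\le\kappa_0\operatorname{poly}(k)$.

**Queries.** Every variable occurs in $O(1)$ monomials, so $\alpha_j=O(1)$. The signs enter only $F_1$, through the factor $\operatorname{diag}(\beta_j/\kappa_0)$. Encode this factor with

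$$
U_{j,\beta_j}=\begin{pmatrix}\beta_j/\kappa_0&\sqrt{1-\kappa_0^{-2}}\\ \sqrt{1-\kappa_0^{-2}}&-\beta_j/\kappa_0\end{pmatrix}.
$$

Each input oracle can then be a fixed circuit making at most one call to $U_\beta$. Lemma 3 gives $\Omega(M\kappa_0)=\Omega(\kappa_0^3)$ queries.

### E.2 The precision terms in Theorem 3

For the cost, take $\dot x=0$, $x^0=1$, $\ell=0$ and $g=(\frac14+2\beta\varepsilon)x^2$, with $\beta=\pm1$. An $\varepsilon$-estimate of $J^*$ determines $\beta$. Lemma 3 with $M=1$ gives $\Omega(1/\varepsilon)$.

For the control, use a constant coordinate $s=\theta$ and a coordinate $w$ starting at zero. Apply $\dot w=\chi(t)(4\beta\varepsilon/\kappa_0)s$ and amplify by $\kappa_0$, so that $w=4\beta\varepsilon\theta$. Append (10), and take

$$
\ell=0,\qquad g=\tfrac12x_c^2-x_cw+\tfrac14w^2 .
$$

The least total cost for a given endpoint $x_c$ is $(x_c-w/2)^2$. At $\theta=1$, we get $u^*(T)=2\sqrt3\,\beta\varepsilon$. The costates of $w$ and $s$ vanish, so $\rho,L\le\operatorname{poly}(k)$.

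In (9), the equations for $(\xi_c,\eta_c)$ give $|\xi_c(T)-\xi_w(T)/2|\le\operatorname{poly}(k)\|r\|$. Since $\partial_wg=w/2-x_c$, the terminal value $\eta_w(T)$ obeys the same type of bound. The amplification is again incurred only once, and $\kappa\le\kappa_0\operatorname{poly}(k)$. Lemma 3 gives $\Omega(\kappa_0/\varepsilon)$.

The union of the three families proves Theorem 3. ∎

### E.3 The lower bound in Theorem 4

Take $p_\theta(w)=\frac12(w_1^2-c_\theta w_0^2)$ on $\mathbb C^2$, and put $r=2/\mu$. Follow the root $w=(1,z)$, starting from $c_0=r^2$ and $z=r$.

In the $j$th of $M$ stages, keep $c_\theta=r^2$ if $\beta_j=1$, and move $c_\theta$ once around the circle of radius $r^2$ if $\beta_j=-1$. Each circuit changes the sign of $z$. In a final stage, increase $c_\theta$ to one. The path ends at $z=\prod_j\beta_j$, so the two possible final states are orthogonal.

Throughout, $r\le|z|\le1$, and the condition parameter is at most $\sqrt2/r\le\mu$. The path has length at most $\pi Mr+1$. We may therefore take $M=\Theta(\mu L)$, with an $L$-Lipschitz schedule independent of $\beta$. In stage $j$, the two natural block-encodings differ by $O(r^2)$ and depend on no other sign. Lemma 3 gives $\Omega(M/r^2)=\Omega(\mu^3L)$ queries. ∎
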